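# An Exponential Gap for Explicit Formulas in Weighted Nearest Semidefinite and Correlation Matrix Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi and Sun [12] turned to the augmented Lagrangian method because no explicit formula was known for the projection onto the positive semidefinite cone under an H-weight. For matrices of order $n\ge 12$, we determine all inner products for which such a formula exists. If the weight has the form $X\mapsto WXW+t\langle W,X\rangle W$, one eigenvalue decomposition of order $n$ suffices. For every other weight, any finite formula built from arithmetic operations, comparisons, radicals and eigenvalue decompositions needs a decomposition of order at least a constant times $2^{n/2}/\sqrt n$. For an entrywise positive H-weight that is not of rank one, the bound improves to $\binom{n}{\lfloor n/2\rfloor}$ and holds for $n\ge4$. For the nearest correlation matrix problem with $n\ge13$, an exponential bound holds under every inner product, including the unweighted one. The proofs identify the Galois group of the KKT system without assuming that the weight is generic.

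**AMS subject classifications.** 90C22, 90C25, 15A60, 12F10

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\mathcal S^n_+$ be its positive semidefinite cone. A *weight* is a self-adjoint positive definite operator $\mathcal Q$ on $\mathcal S^n$. Given $G\in\mathcal S^n$, consider

$$\begin{array}{ll}\min&\frac12\langle X-G,\mathcal Q(X-G)\rangle\\ \text{s.t.}&X\in\mathcal S^n_+\end{array}\tag{1}$$

and

$$\begin{array}{ll}\min&\frac12\langle X-G,\mathcal Q(X-G)\rangle\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n,\\ &X\in\mathcal S^n_+ .\end{array}\tag{2}$$

Denote their solutions by $\Pi_{\mathcal Q}(G)$ and $N_{\mathcal Q}(G)$. Higham [5] studied the W-weight $\mathcal QX=WXW$, where $W\succ0$, and the H-weight $\mathcal QX=H\circ H\circ X$, where $H$ is symmetric with positive entries.

Under a W-weight, $\Pi_{\mathcal Q}$ is obtained from one eigenvalue decomposition [5, Thm. 3.2]. Alternating projections and the dual Newton method for (2) both depend on this fact. A formula for certain H-weights was proposed in [6], but Qi and Sun [12] gave a counterexample to it. They identified the missing formula as the main obstacle in the H-weighted case and designed a method that avoids it. That case remains a test problem for current solvers [13].

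This leaves open whether a formula has simply been overlooked, and which other weights have one. To make the question precise, write $\mathbb C(G)$ for the field of rational functions in the entries of $G$.

**Definition 1.1** *A semialgebraic map $F:\mathcal S^n\to\mathcal S^n$ has a* formula of order $m$ *if every nonempty open set contains a ball on which $F$ is analytic and its entries lie in the last field of a finite tower*
$$\mathbb C(G)=\mathbb F_0\subset\mathbb F_1\subset\dots\subset\mathbb F_l,$$
*where each extension has degree at most $m$ or is generated by a radical.*

The definition covers every procedure that, for each $G$, stops after finitely many arithmetic operations, comparisons, root extractions and eigenvalue decompositions of order at most $m$. Here eigenvectors are obtained by elimination and orthogonalization. Indeed, such a procedure has countably many computation paths, each followed on a semialgebraic set. One of these sets has interior in any given open set, and on a smaller ball all intermediate quantities are analytic [2]. The number of steps is unrestricted, and constants may depend on $\mathcal Q$ in any way.

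Call a weight *spectral* if

$$\mathcal QX=WXW+t\langle W,X\rangle W,\qquad W\succ0,\quad t>-1/n,\tag{3}$$

and put

$$\nu(n):=\binom{h}{\lfloor (h-1)/2\rfloor},\qquad h:=\lfloor n/2\rfloor .$$

The number $\nu(n)$ grows like $2^{n/2}/\sqrt n$ and exceeds $n$ for $n\ge12$. We prove three results.

(i) For $n\ge12$, $\Pi_{\mathcal Q}$ has a formula of order $n$ if $\mathcal Q$ is spectral. Otherwise it has no formula of order less than $\nu(n)$.

(ii) For $n\ge4$ and an H-weight with $\operatorname{rank}H>1$, $\Pi_{\mathcal Q}$ has no formula of order less than $\binom n{\lfloor n/2\rfloor}$. Changing one symmetric pair of entries of the all-ones weight is enough.

(iii) For $n\ge13$ and every weight, $N_{\mathcal Q}$ has no formula of order less than $\nu(n-1)$.

The closest earlier work counts complex critical points. The algebraic degree of generic semidefinite programs is studied in [10], and the Euclidean distance degree in [3]. Ottaviani, Spaenlehauer and Sturmfels [11] computed such degrees for low-rank approximation under unit and generic weights. Kozhasov, Muniz, Qi and Sodomaco [7] allowed arbitrary inner products and showed that the Frobenius one minimizes the degree of rank-one matrix approximation. The extension to higher rank is raised in [9].

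Counting cannot decide our question. The unweighted rank-$r$ problem already has $\binom nr$ critical points, yet one decomposition of order $n$ gives them all. What matters is the Galois group, whose use in geometric optimization goes back at least to Bajaj [1]. We compute it as a monodromy group and obtain a transposition from a simple branch point, following Harris [4]. The new difficulty is that $\mathcal Q$ is arbitrary. Positive definiteness has to replace general position, and the weights for which the argument fails have to be classified.

Section 2 studies the KKT map and classifies these exceptional weights. Section 3 shows that the Galois group is the full symmetric group for all other weights. Section 4 proves (i)–(iii), and Section 5 concludes.

## 2 Mathematical Properties of a General Weight

Throughout Sections 2 and 3, $2\le r\le n-2$, $s:=n-r$ and $\bar n:=n(n+1)/2$. We extend $\mathcal Q$ and $\langle A,B\rangle=\operatorname{tr}(A^TB)$ to complex matrices without conjugation.

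### 2.1 The KKT Map

With $C:=\mathcal QG$, the KKT system of (1) is

$$\mathcal QX-Z=C,\qquad X\succeq0,\quad Z\succeq0,\quad XZ=0 .$$

Let $\mathcal N$ be the set of triples $(U,X,Z)$ in which $U\subset\mathbb C^n$ is a subspace of dimension $r$, and $X,Z$ are complex symmetric matrices with $\operatorname{range}X\subset U\subset\ker Z$. It is a vector bundle over the Grassmannian, hence smooth and irreducible, and it has dimension $\bar n$. The *KKT map* is

$$\pi(U,X,Z):=\mathcal QX-Z .$$

A change of basis acts by $X\mapsto PXP^T$ and $Z\mapsto P^{-T}ZP^{-1}$. For real $P$ it takes weights to weights. A basis is *adapted* to $U$ if its first $r$ vectors span $U$. In such a basis $X=\operatorname{diag}(X_0,0)$ and $Z=\operatorname{diag}(0,Z_0)$. For real $U$ we use real bases.

Let $\mathcal G^\circ$ be the set of $U$ for which $\langle\cdot,\mathcal Q\,\cdot\rangle$ is nondegenerate on the matrices with range in $U$. It is Zariski open and contains every real $U$. Let $\mathcal N^\circ$ be the part of $\mathcal N$ over $\mathcal G^\circ$.

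For $U\in\mathcal G^\circ$ and each $s\times r$ matrix $\alpha$, there is exactly one matrix $A=A(\alpha)$ such that, in an adapted basis,

$$A=\begin{bmatrix}a&\alpha^T\\ \alpha&0\end{bmatrix},\qquad B:=\mathcal QA=\begin{bmatrix}0&\beta^T\\ \beta&b\end{bmatrix}.\tag{4}$$

The blocks $a=a(\alpha)$, $b=b(\alpha)$ and $\beta=:\mathcal K_U\alpha$ are linear in $\alpha$. For real $U$, the operator $\mathcal K_U$ is self-adjoint and positive definite. Moreover, $2\langle\alpha,\mathcal K_U\alpha\rangle$ is the minimum of $\langle A,\mathcal QA\rangle$ over all choices of the upper left block of $A$.

A tangent vector to $\mathcal N$ that moves $U$ in the direction $\xi\in\mathbb C^{s\times r}$ has the form

$$\dot X=\begin{bmatrix}\dot X_0&X_0\xi^T\\ \xi X_0&0\end{bmatrix},\qquad \dot Z=\begin{bmatrix}0&-\xi^TZ_0\\ -Z_0\xi&\dot Z_0\end{bmatrix}.\tag{5}$$

Eliminating $\dot X_0$ and $\dot Z_0$ shows that, on $\mathcal N^\circ$, the Jacobian of $\pi$ is a nonvanishing multiple of

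$$\Delta_U(X_0,Z_0):=\det\big(\xi\mapsto\mathcal K_U(\xi X_0)+Z_0\xi\big).$$

If $X_0$ is invertible, the kernel of $d\pi$ consists of the pairs $(\dot X,\dot Z)=(A,B)$ in (4) for which $\alpha=\xi X_0$ is annihilated by the self-adjoint operator

$$\mathcal V\alpha:=\mathcal K_U\alpha+Z_0\alpha X_0^{-1}.\tag{6}$$

At a real point with $X_0,Z_0\succ0$, the operator $\mathcal V$ is positive definite, so $\pi$ is locally invertible. Hence $\pi$ is a covering of some finite degree $d_r$ outside a hypersurface. Let $\Gamma_r$ be its monodromy group.

By the KKT system, the $X$-component of this local inverse is $\Pi_{\mathcal Q}(G)$ on a ball of real matrices $G$. There, $X$ and $G$ determine $U$ and $Z$ rationally. Consequently, *$\Gamma_r$ is the Galois group over $\mathbb C(G)$ of the normal closure of the field generated by the entries of $\Pi_{\mathcal Q}$ on that ball* [4].

**Proposition 2.1** *For real $U$, the polynomial $\Delta_U$ is irreducible over $\mathbb C$. The critical set $R:=\{\Delta=0\}\subset\mathcal N^\circ$ is an irreducible hypersurface.*

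**Proof.** The polynomial $\Delta_U$ is homogeneous of degree $rs$, and $\Delta_U(0,Z_0)=(\det Z_0)^r$. Suppose that $\Delta_U=f_1f_2$ with homogeneous factors of positive degree. For real $x\ne0$,

$$\Delta_U(xx^T,Z_0)=(\det Z_0)^{r-1}\det(Z_0+K_x),\qquad K_xv:=\mathcal K_U(vx^T)x .$$

Both determinants are irreducible polynomials in $Z_0$. So one of the $f_i(xx^T,\cdot)$ is a constant times a power of $\det Z_0$. It then equals its part of top degree, which is $f_i(0,\cdot)$.

For one index $i$ this happens on a Zariski dense set of $x$, hence for all $x$. The matrices $xx^T$ span $\mathcal S^r$, so $f_i$ has no term linear in $X_0$. On the other hand, $f_i(tI,I)$ is a nonconstant divisor of $\det(t\mathcal K_U+\mathrm{Id})$. All its roots are negative, so its linear coefficient is nonzero. This is a contradiction.

Every component of $R$ is invariant under scaling of $(X,Z)$. It dominates $\mathcal G^\circ$ because no $\Delta_U$ vanishes identically. Over the local ring of the Grassmannian at a real $U$, which is factorial, it is therefore cut out by a homogeneous factor of $\Delta$ of positive degree. Two components would give a factorization of $\Delta_U$. $\square$

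**Proposition 2.2** *If $r$ is even, then $d_r\ge\binom{\lfloor n/2\rfloor}{r/2}$. For an H-weight, $d_r\ge\binom nr$.*

**Proof.** For real $U$, let $E_U$ be the space of real matrices $A$ in (4). The map $\pi$ is injective on the real fibre over $U$, and its image there is $E_U^\perp$. Through $A\mapsto\alpha$, the spaces $E_U$ form a bundle isomorphic to the tangent bundle of the real Grassmannian.

Projecting a real matrix $C$ orthogonally onto each $E_U$ gives a section of this bundle. Its zeros correspond to the real points of $\pi^{-1}(C)$, and they are nondegenerate when $C$ is a regular value. By the Poincaré–Hopf theorem, their number is at least the Euler characteristic of the Grassmannian. For even $r$ this is $\binom{\lfloor n/2\rfloor}{r/2}$.

For an H-weight put $w_{ij}:=H_{ij}^2$ and take $C=\operatorname{diag}(c)$. Each coordinate subspace, indexed by a set $S$ of size $r$, carries a diagonal point of $\pi^{-1}(C)$. At that point
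$$\Delta=\prod_{i\in S,\ j\notin S}(w_{ij}c_i/w_{ii}-c_j),$$
which is nonzero for generic $c$. $\square$

### 2.2 The Kronecker Property

A real subspace $U$ has the *Kronecker property* if $\mathcal K_U\alpha=P\alpha P'$ for some positive definite matrices $P$ and $P'$. This does not depend on the adapted basis. We call $\mathcal Q$ *$r$-split* if every real $U$ of dimension $r$ has the property.

**Lemma 2.3** *Let $U$ be real and $1\le k<\min(r,s)$. If $\mathcal K_U$ maps a nonempty open subset of the real matrices of rank $k$ to matrices of rank at most $k$, then $U$ has the Kronecker property.*

**Proof.** By Zariski density, the invertible map $\mathcal K_U$ preserves the complex variety of matrices of rank at most $k$. Passing repeatedly to the singular locus shows that it preserves rank one. By the theorem of Marcus and Moyls [8], a linear map preserving rank one is $\alpha\mapsto P\alpha P'$ or, if $r=s$, possibly $\alpha\mapsto P\alpha^TP'$. The factors can be taken real.

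In the second case $\langle vu^T,\mathcal K_U(vu^T)\rangle=0$ for $v\perp Pu$, which is impossible. In the first case, self-adjointness and definiteness make $P$ and $P'$ positive definite, up to a common sign. $\square$

In particular, the Kronecker property is a closed condition on $U$. Below we write $u\vee v:=uv^T+vu^T$.

**Proposition 2.4** *Let $3\le r\le n-3$. If $\mathcal Q$ is $r$-split, there are $W\succ0$ and $T\in\mathcal S^n$ such that*

$$\langle X,\mathcal QX\rangle=\operatorname{tr}(WXWX)-\tfrac1r\langle W,X\rangle^2+\langle T,X\rangle^2 .\tag{7}$$

**Proof.** Fix a real $U$ and an adapted basis in which $\mathcal K_U=\mathrm{Id}$. Let $X_0,X_1,X_2$ be the upper left, lower left and lower right blocks of $X$. Completing the square in $X_0$ gives

$$q(X_0,X_1,X_2):=\langle X,\mathcal QX\rangle=q_0\big(X_0-a(X_1)-c(X_2)\big)+2\|X_1\|^2+2\langle b(X_1),X_2\rangle+q_2(X_2),\tag{8}$$

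where $q_0$ and $q_2$ are positive definite quadratic forms and $c$ is linear.

For an $s\times r$ matrix $\gamma$, put $S_0:=\gamma^T\alpha+\alpha^T\gamma$ and $S_2:=\gamma\alpha^T+\alpha\gamma^T$. The form $2\langle\alpha,\mathcal K\alpha\rangle$ belonging to the graph of $\gamma$ is

$$\begin{aligned}k_\gamma(\alpha)&=\min_{Y\in\mathcal S^r}q\big(Y,\ \alpha+\gamma Y,\ S_2+\gamma Y\gamma^T\big)\\&=2\|\alpha\|^2+4\langle\gamma,\alpha\,a(\alpha)+b(\alpha)\alpha\rangle+O(\|\gamma\|^2).\end{aligned}\tag{9}$$

The operators $\alpha\mapsto P\alpha P'$ with $P,P'\succ0$ form a manifold. Its tangent vectors at the identity are the operators $\alpha\mapsto\dot P\alpha+\alpha\dot P'$. Their bilinear forms vanish on every pair

$$\alpha=vu^T,\quad\alpha'=v'u'^T,\qquad u,u'\text{ orthonormal},\quad v,v'\text{ orthonormal}.\tag{10}$$

*First-order terms.* By (9), each pair (10) satisfies
$$\alpha\,a(\alpha')+\alpha'a(\alpha)+b(\alpha)\alpha'+b(\alpha')\alpha=0.$$
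Multiply on the left by $v^T$. Then multiply on the right by a vector $x\perp u,u'$, by $u'$, and by $u$, respectively. This gives

$$u^Ta(\alpha')x=0,\qquad u^Ta(\alpha')u'+v^Tb(\alpha)v'=0,\qquad u^Ta(\alpha')u+v^Tb(\alpha')v=0.\tag{11}$$

Fix $v$ and write $a_u:=a(vu^T)$. By the first identity, the form $a_u$ is a multiple of the identity on $u^\perp$. Hence $a_{e_i}=\theta_iI+e_i\vee p_i$ for some scalars $\theta_i$ and vectors $p_i$.

Let $u=e_i+te_j$ with $t\neq0$. The form $e_i\vee p_i+t\,e_j\vee p_j$ is scalar on $u^\perp$ and vanishes at a third coordinate vector. So it vanishes on $u^\perp$. Subtracting $u\vee p_i$ shows that $p_j-p_i$ is a multiple of $u$. Since $t$ is arbitrary, $p_i=p_j$.

Letting $v$ run through a basis, we get $a(\alpha)=\phi(\alpha)I+\alpha^TP+P^T\alpha$ for a linear functional $\phi$ and an $s\times r$ matrix $P$. The change of basis $\left[\begin{smallmatrix}I&-P^T\\0&I\end{smallmatrix}\right]$ removes $P$ and leaves $\mathcal K_U$ unchanged.

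In the new basis, the last two identities in (11) say that $b(vu^T)+\phi(vu^T)I$ is a multiple of $vv^T$. It is also linear in $v$, so it is zero. Thus

$$a(\alpha)=\phi(\alpha)I,\qquad b(\alpha)=-\phi(\alpha)I,\tag{12}$$

and the first-order term in (9) vanishes.

*Second-order terms.* Put $Y=\phi(\alpha)(1+\phi(\gamma))I+Y'$ in (9), where $Y'=O(\|\gamma\|)$. By (8) and (12), all terms containing $\phi$ cancel up to second order. We obtain

$$k_\gamma(\alpha)=2\|\alpha\|^2+\Phi(S_0,S_2)+O(\|\gamma\|^3),$$
$$\Phi(S_0,S_2):=\min_{Y'}\big\{q(Y',0,S_2)+2\langle S_0,Y'\rangle\big\}.$$

The quadratic form $\Phi$ on $\mathcal S^r\times\mathcal S^s$ is strictly concave in $S_0$. Since the first-order term vanishes, the second-order term is tangent to the manifold above. So its polarization in $\alpha$ vanishes on the pairs (10).

Take $\gamma=vu'^T+t\,v'u^T$, and put $x:=u\vee u'$ and $y:=v\vee v'$. Then $(x,ty)$ and $(tx,y)$ are $\Phi$-orthogonal for every $t$. Hence $(x,0)$ and $(0,y)$ are $\Phi$-orthogonal, and $\Phi(x,0)=-\Phi(0,y)$. This last value is a negative constant, because the two orthonormal pairs can be chosen independently. Scaling the two blocks of the basis by reciprocal factors, we may assume that it equals $-\|x\|^2=-2$. Put
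$$\Psi:=\Phi+\|S_0\|^2-\|S_2\|^2.$$

A quadratic form $f$ that vanishes at $u\vee u'$ whenever $u\perp u'$ vanishes on all traceless matrices. Indeed, divisibility gives $f(u\vee u')=\operatorname{tr}(u\vee u')\langle M,u\vee u'\rangle$ for some symmetric $M$. Then $f(X)-\operatorname{tr}X\langle M,X\rangle$ vanishes on every difference of two positive semidefinite matrices of rank at most one. By polarization it is zero.

It follows that $\Psi$ vanishes when both arguments are traceless. On the hyperplane $\operatorname{tr}S_0=\operatorname{tr}S_2$ we can therefore write $\Psi=\operatorname{tr}S_0\cdot\ell$ with $\ell$ linear. The choice $\gamma=vu^T+v'u'^T$ gives

$$\ell(uu^T,vv^T)+\ell(u'u'^T,v'v'^T)=0.$$

Applying this to orthonormal triples gives $\ell(uu^T,vv^T)=0$ for all unit vectors $u$ and $v$. These pairs span the hyperplane. Hence $\Psi=(\operatorname{tr}S_0-\operatorname{tr}S_2)\,\ell'(S_0,S_2)$ on the whole space, with $\ell'$ linear.

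*Recovering $q$.* Inverting the Legendre transform that defines $\Phi$, and using (8) and (12), we find

$$q=2\|X_1\|^2+\max_{S_0}\big\{\Phi(S_0,X_2)-2\langle S_0,X_0\rangle+2\phi(X_1)(\operatorname{tr}S_0-\operatorname{tr}X_2)\big\}.$$

Put $z:=\operatorname{tr}S_0-\operatorname{tr}X_2$, and let $Y$ be the traceless part of $S_0+X_0$. The formula becomes

$$q=\|X\|^2-\tfrac1r(\operatorname{tr}X)^2+\max_{Y,z}\{g(Y,z)+z\,\ell''(X)\},$$

where $g$ is a negative definite form independent of $X$, and $\ell''$ is linear. The maximum is a positive constant times $\ell''(X)^2$. Returning to the original basis gives (7). $\square$

Nonspectral $r$-split weights do exist. For $W=I$ and $T$ near $I/\sqrt r$, the form (7) is positive definite and has $\mathcal K_U=\mathrm{Id}$ in every orthonormal adapted basis. This is why we need two values of $r$.

**Corollary 2.5** *A weight that is $r$-split for two different values $r,r'\in[3,n-3]$ is spectral.*

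**Proof.** Let $(W,T)$ and $(W',T')$ be given by Proposition 2.4. The form $\operatorname{tr}(WXWX)-\operatorname{tr}(W'XW'X)$ has rank at most four. Choose a basis with $W'=I$ and $W=\operatorname{diag}(\lambda)$. The rank is the number of pairs $i\le j$ with $\lambda_i\lambda_j\ne1$.

If, say, $\lambda_1\ne1$, then for each $j$ at least one of $\lambda_1\lambda_j$ and $\lambda_j^2$ differs from one. This gives at least $n>4$ pairs. Hence $W=W'$, and

$$\langle T-T',X\rangle\langle T+T',X\rangle=(1/r-1/r')\langle W,X\rangle^2 .$$

Both factors are multiples of $\langle W,X\rangle$, so $T$ is a multiple of $W$. The bound $t>-1/n$ in (3) is the condition for definiteness. $\square$

For H-weights one value of $r$ suffices.

**Proposition 2.6** *If an H-weight is $r$-split for some $2\le r\le n-2$, then $H$ has rank one.*

**Proof.** Put $w_{ij}:=H_{ij}^2$. For a coordinate subspace, $\mathcal K_U$ is entrywise multiplication by a block of $w$, which must therefore have rank one. Hence $w_{ik}w_{jl}=w_{il}w_{jk}$ for distinct $i,j,k,l$. It follows that $w_{ij}=\delta_i\delta_j$ for $i\ne j$, where $\delta_i^2:=w_{ij}w_{ik}/w_{jk}$. After a diagonal change of basis, $w_{ij}=1$ for $i\neq j$.

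Let $u,v:=(e_1\pm e_2)/\sqrt2$ and $U:=\operatorname{span}(u,e_3,\dots,e_{r+1})$. Complete the basis by $v,e_{r+2},\dots,e_n$. Invariance under sign changes of $e_3,\dots,e_n$ shows that $\mathcal K_U$ again acts entrywise. All its multipliers equal one, except possibly that of $(v,u)$, which is

$$\frac12\min_t\big\{w_{11}(t+1)^2+w_{22}(t-1)^2+2t^2\big\}=1+\frac{2(w_{11}w_{22}-1)}{w_{11}+w_{22}+2}.$$

The Kronecker property forces $w_{11}w_{22}=1$. The same holds for every pair of indices, so all $w_{ii}=1$. Thus $w$, and hence $H$, has rank one. $\square$

## 3 The Galois Group of the KKT System

In this section $\mathcal Q$ is not $r$-split. We find a hypersurface along which exactly two sheets of $\pi$ are exchanged, and deduce that $\Gamma_r$ is the full symmetric group.

The substitution $(\mathcal Q,U,X,Z)\mapsto(\mathcal Q^{-1},U^\perp,Z,X)$ exchanges $r$ and $s$ and replaces $\pi$ by $-\mathcal Q^{-1}\pi$. Up to transposition, it replaces $\mathcal K_U$ by its inverse. We may therefore assume $r\le s$.

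### 3.1 Null Vectors at Critical Points

Let $\Omega$ be the set of real points of $\mathcal N$ at which $X_0\succ0$, $Z_0\prec0$, and $\mathcal V$ is positive semidefinite with a one-dimensional kernel. Let $\Omega_U$ be its fibre over $U$. A nonzero element of $\ker\mathcal V$ is called a *null vector*.

Each $\Omega_U$ is nonempty. To see this, take any $X_0\succ0$ and $Z_0\prec0$, and rescale $Z_0$ until the least eigenvalue of $\mathcal V$ is zero. The resulting points form a real hypersurface in $\{\Delta_U=0\}$. By Proposition 2.1, $d\Delta_U\neq0$ at one of them, and there the kernel is one-dimensional.

At any point of $\Omega$, the simple zero eigenvalue has nonzero derivative under scaling of $Z_0$. So $d\Delta\ne0$ on $\Omega$, and $\Omega$ is a real analytic manifold of dimension $\bar n-1$. Its nonempty open subsets are Zariski dense in $R$.

At a point of $\Omega$, a change of basis gives $X_0=I$ and $Z_0=-I$. The singular value decomposition then puts a null vector in the *normal form*

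$$\alpha=\beta=\sum_{i=1}^k\sigma_if_ie_i^T,\qquad\sigma_i>0,\tag{13}$$

where $e_i\in\mathbb R^r$ and $f_i\in\mathbb R^s$ are coordinate vectors. In any adapted basis, $\alpha^T\beta$ is thus diagonalizable, with nonzero eigenvalues $\sigma_i^2$.

**Lemma 3.1** *Suppose that the real subspace $U$ lacks the Kronecker property. Then there is a nonempty open subset of $\mathbb R^{s\times r}$ consisting of null vectors at points of $\Omega_U$, each with $k=r$ and distinct $\sigma_i$.*

**Proof.** Choose a point of $\Omega_U$ that maximizes $k$ and, subject to this, the number of distinct $\sigma_i$. The rank and the multiplicities are constant nearby. Use the normal form at this point.

Perturb $X_0^{-1}$ in a symmetric direction $S$, and $-Z_0$ in a symmetric direction $T$. Put $y:=\alpha S+T\alpha$. The perturbation is tangent to $\Omega_U$ exactly when $y\perp\alpha$, and then

$$\mathcal V\dot\alpha=y,\qquad\dot\beta=\dot\alpha+y.\tag{14}$$

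Suppose that $\sigma_1=\sigma_2$, and choose $S,T$ so that $y=f_1e_1^T-f_2e_2^T$. The repeated eigenvalue stays semisimple with constant multiplicity. So the first two diagonal entries of the derivative of $\alpha^T\beta$ agree. By (14), this means

$$0=\langle y,2\dot\alpha+y\rangle=2\langle\dot\alpha,\mathcal V\dot\alpha\rangle+\|y\|^2,$$

which contradicts $\mathcal V\succeq0$. Hence the $\sigma_i$ are distinct.

Because they are distinct, the matrices $\alpha S+T\alpha$ fill the tangent space $\mathcal T$ at $\alpha$ to the manifold of matrices of rank $k$. By (14), the possible $\dot\alpha$, including rescalings of $\alpha$, form a space of dimension $\dim\mathcal T$. So the nearby null vectors fill an open subset of that manifold.

The operator $\mathcal K_U$ maps each such null vector to $-Z_0\alpha X_0^{-1}$, which has rank $k$. Lemma 2.3 now forces $k=r$. $\square$

By (4),

$$AB=\begin{bmatrix}\alpha^T\beta&a\beta^T+\alpha^Tb\\0&\alpha\beta^T\end{bmatrix}.\tag{15}$$

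So for the null vectors of Lemma 3.1, each $\sigma_i^2$ is a double eigenvalue of $AB$. We next show that these eigenvalues are typically defective.

Consider a real flag $U_-\subset U\subset U_+$ of dimensions $r-1$, $r$ and $r+1$. Use a basis adapted to the flag, and partition matrices into blocks of sizes $r-1$, $2$ and $s-1$. With $B=\mathcal QA$, define

$$\mathcal M:=\{A:\ A_{23}=0,\ A_{33}=0,\ B_{11}=0,\ B_{12}=0\}.$$

This space depends only on $U_-$ and $U_+$. By definiteness, $A_{22}$ and $A_{13}$ are free coordinates on it. Let $\mathcal L\subset\mathcal M$ be the subspace on which

$$A_{22}=\begin{bmatrix}a_0&a_1\\a_1&0\end{bmatrix},\qquad B_{22}=\begin{bmatrix}0&b_1\\b_1&b_0\end{bmatrix}.$$

Its elements have the form (4), and its free coordinates are $a_1$ and $A_{13}$. For $A\in\mathcal L$, the matrix $AB$ is block upper triangular, with middle block

$$A_{22}B_{22}=\begin{bmatrix}a_1b_1&j\\0&a_1b_1\end{bmatrix},\qquad j:=a_0b_1+a_1b_0.\tag{16}$$

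Whether $j$ vanishes does not depend on the adapted basis.

**Lemma 3.2** *For some real flag, $j$ does not vanish identically on $\mathcal L$.*

**Proof.** Assume the contrary, and fix $U_-$ and $U_+$. We claim that $b_1$ is a multiple of $a_1$ on $\mathcal L$, for all but at most two intermediate subspaces $U$.

Suppose first that, on $\mathcal M$, the block $B_{22}$ depends only on $A_{22}$. This dependence is positive definite, since $\langle A_{22},B_{22}\rangle=\langle A,B\rangle$ when $A_{13}=0$. The vanishing of the first diagonal entry of $B_{22}$ then determines $a_0$ from $a_1$, and the claim follows.

Otherwise some element of $\mathcal M$ has $A_{22}=0$ and $B_{22}\ne0$. For all but at most two $U$, the first diagonal entry of this $B_{22}$ is nonzero. By adding multiples of that element, we can realize any $(a_0,a_1)$ in $\mathcal L$. So $a_0$ and $a_1$ are independent linear forms on $\mathcal L$. The identity $a_0b_1+a_1b_0\equiv0$ then gives the claim.

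Let $A^*\in\mathcal L$ have $a_1=1$ and $A^*_{13}=0$, and put $B^*:=\mathcal QA^*$. For $A\in\mathcal L$, the identity $\langle A^*,B\rangle=\langle A,B^*\rangle$ reads

$$b_1(A)=a_1(A)\,b_1(A^*)+\langle A_{13},B^*_{13}\rangle .$$

The claim therefore gives $B^*_{13}=0$. By continuity this holds for every flag. It implies that the block $\beta$ of $B^*$ has rank one.

Finally, let $U$ be any real subspace and let $\alpha=vx^T\ne0$. Let $U_+/U$ be spanned by $v$, and let $U_-\subset U$ be the kernel of the row $v^T\beta$. This row is nonzero because $\langle\alpha,\beta\rangle>0$. For this flag, $A(\alpha)$ is a multiple of $A^*$. So $\mathcal K_U$ preserves rank one, and Lemma 2.3 shows that $\mathcal Q$ is $r$-split. This is a contradiction. $\square$

### 3.2 A Simple Branch Point

A critical point of $\pi$ is a *fold* if $d\Delta\ne0$ there and the kernel of $d\pi$ is not tangent to $R$. In suitable local holomorphic coordinates, $\pi$ is then $(z_1,z_2,\dots)\mapsto(z_1^2,z_2,\dots)$.

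**Proposition 3.3** *There is a nonempty open set $\Omega'\subset\Omega$ of folds at which the matrices (4) of a null vector have two properties: $\operatorname{rank}A=2r$, and $AB$ has $r$ distinct nonzero eigenvalues, each with a single Jordan block of size two.*

**Proof.** These conditions are open in $\Omega$, so it suffices to find one such point.

The spaces $\mathcal L$ form an analytic vector bundle over the connected real flag manifold. By Lemma 3.2, $j\ne0$ on a dense open subset of this bundle. We can therefore fix a subspace $U$ that lacks the Kronecker property and for which $j\not\equiv0$ over the flags through $U$.

The part of the bundle over these flags is connected, and its dimension is
$$(r-1)+(s-1)+(r-1)(s-1)+1=rs .$$
So the zeros of $j$ in it project to a set of measure zero in $\mathbb R^{s\times r}$. Choose $\alpha$ in the open set of Lemma 3.1 and outside this null set, and put it in normal form.

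For each $i\le r$, obtain $U_-$ from $U$ by deleting the $i$th basis vector, and $U_+$ by adding the $(r+i)$th. Then $A\in\mathcal L$ and $j=\sigma_i(a_{ii}+b_{ii})$. Hence

$$a_{ii}+b_{ii}\ne0,\qquad i=1,\dots,r.\tag{17}$$

The Jordan structure follows from (15) and (16). Also $\operatorname{rank}A=2r$, because $\operatorname{rank}\alpha=r$.

For $x_1,\dots,x_r$ near one, the point
$$X_0=\operatorname{diag}(x_1,\dots,x_r),\qquad Z_0=-\operatorname{diag}(x_1,\dots,x_r,1,\dots,1)$$
lies in $\Omega_U$ and has the same null vector. Suppose that it is not a fold. Then some curve in $R$ through it has velocity $(\dot X,\dot Z)=(A,B)$. The null vectors along this curve satisfy $AZ+XB=0$. Differentiating gives

$$\dot AZ+X\dot B+2AB=0,\qquad\dot B=\mathcal Q\dot A .$$

Return to the two-block partition of (4), and recall that $\alpha=\xi X_0$ and $\beta=-Z_0\xi$. The last equation says that

$$\dot B_{11}=-2\xi^T\beta,\qquad\dot A_{22}=2\alpha\xi^T,\qquad Z_0\dot A_{21}+\dot B_{21}X_0=-2(\beta a+b\alpha).$$

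Since $\mathcal Q$ is self-adjoint,

$$0=\langle A,\dot B\rangle-\langle\dot A,B\rangle=-6\langle\xi,\beta a+b\alpha\rangle=-6\sum_{i=1}^r\frac{\sigma_i^2(a_{ii}+b_{ii})}{x_i}.$$

By (17), this fails for a suitable choice of the $x_i$. $\square$

A fold exchanges two sheets. We must still exclude that other sheets, finite or infinite, branch over the same hypersurface. Let $\Sigma$ be the Zariski closure of $\pi(R)$. It is an irreducible hypersurface by Propositions 2.1 and 3.3.

**Proposition 3.4** *There is a point $p\in\Omega'$ such that the local monodromy around $\Sigma$ at $\pi(p)$ exchanges the two sheets meeting at $p$ and fixes all others.*

**Proof.** Choose a hypersurface containing $\Sigma$ outside which $\pi$ is a covering. Since $\Omega'$ is Zariski dense in $R$, we can take $p=(U,X,Z)\in\Omega'$ so that this hypersurface is smooth at $\pi(p)$. By (5) and (6), the image of $d\pi$ at $p$ is $A^\perp$. Thus $A$ is normal to $\Sigma$.

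Take local coordinates $(t,y)$ with $\Sigma=\{t=0\}$. A cycle of length $e$ in the local monodromy corresponds to a branch of $\pi^{-1}$ that is meromorphic in $(z,y)$, where $t=z^e$.

*No branch has a pole along $z=0$.* On $\mathcal N$ we have $\langle X,dZ\rangle=0$. Hence $\psi:=\frac12\langle X,\mathcal QX\rangle$ satisfies $d\psi=\langle X,dC\rangle$, that is, $X=\nabla_C\psi$. Writing $\psi=\sum_k\psi_k(y)z^k$, we get

$$X=\sum_k\Big(\frac ke\,\psi_kz^{k-e}\,\nabla t+z^k\nabla\psi_k\Big).$$

If $X$ has a pole, its leading coefficient is a multiple of $\nabla t$. The leading coefficient of $Z=\mathcal QX-C$ is then the same multiple of $\mathcal Q\nabla t$. So $XZ=0$ gives $(\nabla t)(\mathcal Q\nabla t)=0$ on $\Sigma$. Thus $AB=0$, contrary to Proposition 3.3.

The Grassmannian is projective, so each branch now extends holomorphically to $z=0$ outside a proper analytic subset of $\Sigma$. Moving $p$ slightly in $\Omega'$, we may assume that all branches extend at $\pi(p)$.

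*Only one cycle is nontrivial.* Let $p'=(U',X',Z')$ be the limit of a branch with $e\ge2$. The image of $d\pi$ at $p'$ contains the tangent space of $\Sigma$. It is not the whole space, so it equals $A^\perp$. Varying only $X'$ and $Z'$, we obtain

$$A\,U'^\perp\subset U',\qquad B\,U'\subset U'^\perp.\tag{18}$$

So $U'$ is invariant under $AB$. Since $\operatorname{rank}A=2r$, the first inclusion is an equality, and $U'\subset\operatorname{range}A$.

This range is the direct sum of the two-dimensional generalized eigenspaces $V_1,\dots,V_r$ for the nonzero eigenvalues of $AB$. All generalized eigenspaces of $AB$ are mutually $B$-orthogonal, because $BAB$ is symmetric. If $V_i\subset U'$, then (18) would give $BV_i=0$, which is impossible.

Hence the $r$-dimensional invariant subspace $U'$ meets each $V_i$ in a line. That line is the unique eigenline of $V_i$. The subspace $U$ also satisfies (18), so $U'=U$. Since $U$ is real, $\pi$ is injective on the fibre over $U$, and $p'=p$. Exactly two sheets meet at the fold $p$, which completes the proof. $\square$

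### 3.3 The Full Symmetric Group

**Theorem 3.5** *Let $2\le r\le n-2$. If the weight $\mathcal Q$ is not $r$-split, then $\Gamma_r$ is the symmetric group on all $d_r$ sheets.*

**Proof.** The transpositions in $\Gamma_r$ generate a normal subgroup, whose orbits form a system of blocks. A transitive group generated by transpositions is the full symmetric group. So it suffices to show that there is only one block.

Let $\mathbb M$ be the field of rational functions on $\mathcal N$ that are constant on each block of a general fibre. Its degree over $\mathbb C(C)$ is the number of blocks. The derivations $\partial/\partial C_{ij}$ extend uniquely to $\mathbb M$.

Let $f\in\mathbb M$ be regular on $\mathcal N^\circ$. Its derivatives with respect to $C$ are regular off $R$. By Proposition 3.4, $f$ takes equal values on the two sheets near the fold $p$. So near $p$ it is a holomorphic function of $C$, and its derivatives are regular there too. Since $R$ is irreducible and $\mathcal N^\circ$ is smooth, the derivatives are regular on all of $\mathcal N^\circ$. By induction, so are the derivatives of every order.

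A regular function on the vector bundle $\mathcal N^\circ$ is a finite sum of terms that are homogeneous in $(X,Z)$ of nonnegative degree. The map $\pi$ is homogeneous of degree one, so each differentiation lowers these degrees by one. All derivatives of $f$ of sufficiently high order must therefore vanish. Thus $f$ is a polynomial in $C$.

Every element of $\mathbb M$ becomes integral over $\mathbb C[C]$, and hence regular on $\mathcal N$, after multiplication by a nonzero polynomial in $C$. Consequently $\mathbb M=\mathbb C(C)$. $\square$

## 4 Existence of Explicit Formulas

Consider the Galois group of the normal closure of a tower as in Definition 1.1. Its composition factors are cyclic groups or subquotients of the symmetric group on $m$ letters. For $d\ge5$ and $d>m$, the alternating group on $d$ letters is neither. So *a field whose normal closure has the symmetric group on $d\ge5$ letters as its Galois group lies in no tower of order less than $d$.*

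**Theorem 4.1** *Let $n\ge12$ and let $\mathcal Q$ be any weight. If $\mathcal Q$ is spectral, then $\Pi_{\mathcal Q}$ has a formula of order $n$. Otherwise it has no formula of order less than $\nu(n)$.*

**Proof.** Suppose that (3) holds, and put $\widetilde G:=W^{1/2}GW^{1/2}$. The KKT system gives

$$\Pi_{\mathcal Q}(G)=W^{-1/2}(\widetilde G-\theta I)_+W^{-1/2},\qquad\theta-t\big(\operatorname{tr}(\widetilde G-\theta I)_+-\operatorname{tr}\widetilde G\big)=0,\tag{19}$$

where $(\cdot)_+$ is the unweighted projection. The equation for $\theta$ is piecewise linear, with slopes $1+tk>0$ for $0\le k\le n$. So one eigenvalue decomposition of $\widetilde G$ suffices. This part holds for every $n$.

Suppose now that $\mathcal Q$ is not spectral. Put $h:=\lfloor n/2\rfloor$ and $k:=\lfloor(h-1)/2\rfloor$. Both $2k$ and $2k+2$ lie in $[3,n-3]$. By Corollary 2.5, $\mathcal Q$ is not $r$-split for at least one of these two values of $r$. For that value, $\Gamma_r$ is the full symmetric group by Theorem 3.5. By Proposition 2.2, $d_r\ge\binom h{r/2}\ge\nu(n)$. $\square$

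**Theorem 4.2** *Let $n\ge4$, and let $H$ be symmetric with positive entries. If $H$ has rank one, the H-weighted projection onto $\mathcal S^n_+$ has a formula of order $n$. Otherwise it has no formula of order less than $\binom n{\lfloor n/2\rfloor}$.*

**Proof.** If $H$ has rank one, the H-weight is a W-weight with $W$ diagonal, and (19) applies. Otherwise take $r=\lfloor n/2\rfloor$, and combine Proposition 2.6, Theorem 3.5 and Proposition 2.2. Here $d_r\ge6$. $\square$

For the correlation problem there are no exceptional weights. The reason is that (2) contains a problem of type (1) at each correlation matrix of rank one, and these cannot all be spectral.

**Theorem 4.3** *Let $n\ge13$. For every weight $\mathcal Q$, the nearest correlation matrix map $N_{\mathcal Q}$ has no formula of order less than $\nu(n-1)$.*

**Proof.** Let $\mathcal S_0$ be the space of symmetric matrices with zero diagonal, and let $\varepsilon\in\{\pm1\}^n$. The identity matrix is strictly feasible in (2). So the tangent cone to the feasible set at $\varepsilon\varepsilon^T$ is (cf. [12, Sec. 2.1])

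$$\mathcal T_\varepsilon=\{Y\in\mathcal S_0:\ x^TYx\ge0\ \text{ for all }x\perp\varepsilon\}.$$

Put $x_{ij}:=\varepsilon_ie_i-\varepsilon_je_j\in\varepsilon^\perp$. For $Y\in\mathcal S_0$ we have $Y_{ij}=-\frac12\varepsilon_i\varepsilon_jx_{ij}^TYx_{ij}$. Restriction to $\varepsilon^\perp$ therefore identifies $\mathcal S_0$ with $\mathcal S^{n-1}$, and $\mathcal T_\varepsilon$ with $\mathcal S_+^{n-1}$. It carries the $\mathcal Q$-inner product on $\mathcal S_0$ to that of a weight $\mathcal Q_\varepsilon$ on $\mathcal S^{n-1}$.

*Some $\mathcal Q_\varepsilon$ is not spectral.* Let $c_{ij,kl}$ be the cosine between the functionals $Y\mapsto Y_{ij}$ and $Y\mapsto Y_{kl}$ in the dual of $\mathcal S_0$. It does not depend on $\varepsilon$.

If $\mathcal Q_\varepsilon$ is spectral, so is its inverse. In a suitable basis of $\varepsilon^\perp$, the dual inner product is then $\langle X,X'\rangle+t\operatorname{tr}X\operatorname{tr}X'$ with $t>-1/(n-1)$. Let $\vartheta$ be the angle between $x_{ij}$ and $x_{kl}$ in this basis. For $\{i,j\}\ne\{k,l\}$,

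$$\varepsilon_i\varepsilon_j\varepsilon_k\varepsilon_l\,c_{ij,kl}=1-\frac{\sin^2\vartheta}{1+t}>1-\frac{n-1}{n-2}\sin^2\vartheta\ge-\frac1{n-2}.\tag{20}$$

If every $\mathcal Q_\varepsilon$ were spectral, both signs would occur on the left, and so $|c_{ij,kl}|<1/(n-2)$. But $x_{12}$, $x_{13}$ and $x_{23}$ are coplanar, so two of them have $\sin^2\vartheta\le3/4$. For these two, (20) gives

$$|c_{ij,kl}|>\frac{n-5}{4(n-2)}\ge\frac1{n-2},$$

a contradiction. Fix $\varepsilon$ for which $\mathcal Q_\varepsilon$ is not spectral.

*Passing to the tangent cone.* At a point of a closed convex set, the directional derivative of the projection is the projection onto the tangent cone [14]. Hence

$$F(D):=\lim_{\tau\downarrow0}\frac{N_{\mathcal Q}(\varepsilon\varepsilon^T+\tau D)-\varepsilon\varepsilon^T}{\tau}\tag{21}$$

is the linear $\mathcal Q$-orthogonal projection onto $\mathcal S_0$ followed by $\Pi_{\mathcal Q_\varepsilon}$. Adjoining independent variables does not change a Galois group. By the proof of Theorem 4.1, there is a ball $\mathcal O$ on which the Galois group of $F$ over $\mathbb C(D)$ is the symmetric group on $d\ge\nu(n-1)$ letters.

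Suppose that $N_{\mathcal Q}$ has a formula of order $m$. The quotient in (21) is semialgebraic in $(D,\tau)$. After shrinking $\mathcal O$, it is analytic on $\mathcal O\times(0,\tau_0)$ for some $\tau_0>0$, and it has a Puiseux expansion in $\tau$ with constant term $F(D)$. Its entries lie in a tower of order $m$ over $\mathbb C(D,\tau)$.

Extend the valuation given by the order in $\tau$ to this tower, and pass to residue fields. An extension of degree at most $m$ has residue degree at most $m$. A radical extension is cyclic, so its residue extension is cyclic, and hence radical. We obtain a tower of order $m$ over $\mathbb C(D)$ that contains the entries of $F$. Therefore $m\ge d\ge\nu(n-1)$. $\square$

## 5 Conclusion

The formula whose absence motivated [12] does not exist. For $n\ge4$, arithmetic operations, radicals and finitely many eigenvalue decompositions of order $n$ give the H-weighted projection only when the H-weight is already a W-weight. For $n\ge12$, the only further inner products with such a formula are those with the trace term in (3). All others require eigenvalue problems of exponential order. For $n\ge13$, so does the nearest correlation matrix under every weight.

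These results concern exact formulas and do not limit the speed of iterative methods. We have not classified general weights for $n<12$, and we do not claim that the bound $\nu(n)$ is optimal.
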